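\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}[1]{\mathrm{E}\bigl[#1\bigr]}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\SP}{\mathrm{S}}
\newcommand{\gs}{\bar\gamma^{\mathrm{SPTP}}}
\newcommand{\gp}{\bar\gamma^{\pi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Minimizing Slowdown without Poisson Arrivals:\\ Sharp Bounds for SPTP in a Single Server Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a preemptive single server queue in which the size of each job is known on arrival. The objective is the mean slowdown. The shortest-processing-time-product (SPTP) discipline is known to be optimal among non-anticipating policies when arrivals are Poisson or batch Poisson. We determine how much it can lose when nothing is assumed about arrival times or sizes, and the competing schedule may know the future. For every finite input we prove that 1) the mean slowdown of SPTP exceeds the optimum by at most $5/4$, and 2) it is at most twice the optimum. Neither constant can be improved. The second bound matches a lower bound of Legrand, Su and Vivien and so settles the competitive ratio of SPTP. It also holds for the corresponding index policy under any holding cost rate that is non-increasing in the job size. Both bounds carry over to stable queues with general arrivals, and to local scheduling in a dispatching system whose job assignment is fixed.
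\end{abstract}

\section{Introduction}

A server seldom sees a Poisson stream of independent jobs. Traffic is bursty, consecutive job sizes are correlated, and a dispatcher that uses Round-Robin or least-work-left passes on a non-Poisson stream even if its own input is Poisson. It is therefore important to know what remains of the optimality results for the M/G/1 queue once the arrival assumptions are dropped.

We ask this question for the \emph{slowdown}, also called the stretch, which is the sojourn time of a job divided by its size. The \emph{shortest-processing-time-product} (SPTP) discipline serves the job for which the product of the original and remaining sizes is smallest. Hyyti\"a, Aalto and Penttinen \cite{hap} proved that SPTP minimizes the mean slowdown in an M/G/1 queue whose size distribution has finite support. Scully and Harchol-Balter \cite{shb} later proved a general optimality theorem that covers arbitrary size distributions and batch Poisson arrivals. For arbitrary inputs, SPTP can be worse than the optimum by any factor below $2$ \cite{lsv}. To our knowledge, no constant upper bound has been proved for it, either multiplicative or additive.

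We show that for every finite sequence of jobs on one preemptive server, and every schedule $\pi$ of those jobs, the mean slowdowns satisfy
\[
\gs\le\min\Bigl\{\gp+\frac54,\;2\,\gp\Bigr\},
\]
and that both constants are the best possible. The additive bound is the stronger one as soon as $\gp>5/4$. It does not depend on the load or on the sizes, so the relative loss of SPTP vanishes whenever the optimal mean slowdown becomes large. The discipline that is exactly optimal for Poisson arrivals is thus close to optimal for all arrivals.

Both proofs compare the holding cost rates of two schedules at a single instant. The comparison contains correction terms whose integrals over time can be computed exactly. For the additive bound, the comparison rests on a value function in which the job size plays the role of time.

Section~\ref{sec:model} gives the model and the main theorem. The factor $2$ is proved in Section~\ref{sec:two} and the constant $5/4$ in Section~\ref{sec:value}, with one elementary inequality left to the Appendix. Section~\ref{sec:examples} contains the matching examples. Section~\ref{sec:stoch} treats stochastic arrivals and dispatching systems, and Section~\ref{sec:concl} sums up.

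\subsection{Related Work}

SPTP was proposed for the slowdown by Yang and de Veciana \cite{yv}. It is also known as RS \cite{who} and as SWRPT \cite{lsv}. Its optimality in \cite{hap,shb} is an instance of the optimality of the Gittins index policy \cite{gittins}; see \cite{shb} for the history. Hong and Scully \cite{hs} bound the loss of the Gittins policy for renewal arrivals with bounded mean residual interarrival times. Their objective is the mean number of jobs. With known sizes their policy is therefore shortest-remaining-processing-time (SRPT), and not SPTP.

For arbitrary inputs, Muthukrishnan et al.\ \cite{mrsg} proved that SRPT is $2$-competitive for the mean slowdown, and that this is essentially tight for SRPT. Our factor $2$ equals that of SRPT, but unlike SPTP, SRPT is in general not optimal for the slowdown under Poisson arrivals. Legrand, Su and Vivien \cite{lsv} proved the lower bound $2$ for SPTP and left it without an upper bound. For unrestricted job weights, no online algorithm has a constant ratio for the weighted sojourn time \cite{bc,lind}. The weighted version of SPTP has been analyzed for weighted \emph{completion} times \cite{js}. That objective includes the arrival times, so a ratio for it gives no ratio for the slowdown.

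We use several known ideas. That at most one long job can delay a busy period of short jobs is familiar from the analysis of SRPT and related policies \cite{mrsg,who}. Matching the jobs of two queues by cumulative work comes from \cite{mrsg}, and counting a partly served job fractionally is standard. The integral identity in Section~\ref{sec:stoch} is from \cite{sgh,shb}.

\section{Single Server Queue and Slowdown}
\label{sec:model}

An input consists of $n$ jobs with arbitrary arrival times and sizes $x_j>0$. The server has unit rate, and preemption is free. A \emph{schedule} $\pi$ is any feasible allocation of the server that completes all jobs. It may depend on the whole input. If $T_j^\pi$ is the sojourn time of job $j$, we write
\[
\gamma_j^\pi\triangleq\frac{T^\pi_j}{x_j},\qquad \gp\triangleq\frac1n\sum_{j=1}^n\gamma_j^\pi .
\]
More generally, let job $j$ have holding cost rate $w_j=c(x_j)$, where $c$ is positive and non-increasing. Let $H^\pi(t)$ be the sum of $w_j$ over the jobs present at time $t$. The total cost is
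\[
C^\pi\triangleq\sum_j w_jT^\pi_j=\int H^\pi(t)\,dt ,
\]
which equals $n\gp$ when $c(x)=1/x$.

It suffices to compare with preemptive static priority schedules. Indeed, given $\pi$, assign priorities in the order of completion under $\pi$. In the resulting schedule, take the maximal interval that ends at the completion of job $j$ and is spent on jobs with at least the priority of $j$. These jobs arrive within the interval, and $\pi$ completes them no later than it completes $j$. So $\pi$ does not complete $j$ earlier. In Sections \ref{sec:model}--\ref{sec:value} we therefore take $\pi$ to be work conserving, to serve one job at a time, and to switch only at arrivals and completions.

\subsection{Shortest-Processing-Time-Product (SPTP)}

The \emph{index policy} $\SP$ serves a job with the smallest index
\[
h_j\triangleq r_j/w_j ,
\]
where $r_j$ is the remaining size. Ties are broken arbitrarily. The index of the job in service decreases, so the job stays in service at least until the next arrival or completion. For $c(x)=1/x$ we have $h_j=x_jr_j$, and $\SP$ is SPTP. The initial index $h_j^*\triangleq x_j/w_j$ is a strictly increasing function of the size. A job present under $\SP$ is \emph{started} if $r_j<x_j$. Remaining sizes under $\pi$ are denoted by $r_j^\pi$.

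We also use the preemptive shortest-job-first schedule (PSJF), which gives static priority by original size. The three schedules have the same busy periods. A time in a busy period is \emph{regular} if it is not an arrival or completion time in any of them. Only finitely many busy times are not regular.

\subsection{Backlog of Short Jobs}

Call job $j$ \emph{$h$-short} if $h_j^*\le h$, and \emph{$h$-long} otherwise. At a given time $t$, let $U(h)$, $V(h)$ and $O(h)$ be the remaining work of the $h$-short jobs under $\SP$, PSJF and $\pi$, respectively. PSJF serves an $h$-short job whenever one is present, and so
\begin{equation}\label{eq:V}
V(h)\le U(h),\qquad V(h)\le O(h).
\end{equation}
Let $W(h)$ be the remaining work under $\SP$ of the jobs whose current index is at most $h$.

\begin{lemma}\label{lem:work}
The following hold at every time $t$.
\begin{itemize}
\item[(i)] The intervals $[h_k,h_k^*)$ of the started jobs are disjoint.
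\item[(ii)] If $k$ is started and $h\in[h_k,h_k^*)$, then $W(h)=U(h)+r_k\le V(h)+hw_k$. In particular, $U(h_k)=V(h_k)$.
\item[(iii)] For every $h$, either $W(h)\le V(h)$, or $W(h)\le V(h)+hw_k$ for some $h$-long job $k$, which may already have left.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Suppose that $j$ and $k$ are started and that $k$ was started first. When $j$ first entered service, $h_j^*\le h_k$. Since then $j$ has had the strictly smaller index, so $h_k$ has not changed. This proves (i).

If $U(h)=0$, then (ii) and (iii) follow from (i), because $h_k\le h$ means $r_k\le hw_k$. Otherwise let $t_0\le t$ be the last time at which the left limit of $U(h)$ was zero. Let $M$ be the $h$-short work that arrives in $[t_0,t]$, and let $y$ be the service that $\SP$ gives to $h$-long jobs in this interval. Then
\[
U(h)=M-(t-t_0)+y\le V(h)+y .
\]
An $h$-short job is present throughout $(t_0,t]$, so no job with index above $h$ is served. By (i), at most one $h$-long job has index at most $h$ at time $t_0$. If there is none, then $y=0$ and $W(h)=U(h)$. If there is one, say $k$, then no other $h$-long job has index at most $h$ at time $t$, and $y+r_k(t)=r_k(t_0)\le hw_k$. Hence $W(h)=U(h)+r_k(t)\le V(h)+hw_k$. The last claim of (ii) follows from $h_kw_k=r_k$ and \eqref{eq:V}.
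\end{IEEEproof}

\subsection{Near-Optimality of SPTP}

\begin{theorem}\label{thm:main}
For every finite input and every schedule $\pi$,
\[
\gs\le\gp+\frac54\qquad\text{and}\qquad\gs\le2\,\gp .
\]
Neither $5/4$ nor $2$ can be replaced by a smaller constant, whatever tie-breaking rule SPTP uses.
\end{theorem}

The theorem combines Propositions \ref{prop:two}, \ref{prop:add} and \ref{prop:tight} below.

\section{Size Dependent Holding Costs}
\label{sec:two}

We first prove the multiplicative bound, for which the particular form of $c$ plays no role.

\begin{prop}\label{prop:two}
If $c$ is positive and non-increasing, then $C^\SP\le2\,C^\pi$ for every finite input and every schedule $\pi$.
\end{prop}
\begin{IEEEproof}
Fix a regular time. Number the jobs present under $\SP$ as $1,2,\ldots$ by increasing index, placing a started job last among jobs of equal index. Job $1$ is the one in service. Let $o$ be the job served by $\pi$. Let $p$ be the job served by PSJF, with remaining size $\hat r_p$ in that schedule. We show that
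\begin{equation}\label{eq:local2}
H^\SP\le 2H^\pi+w_1-w_p\frac{\hat r_p}{x_p}-w_o\Bigl(1-\frac{r_o^\pi}{x_o}\Bigr).
\end{equation}

Let $P_i=\sum_{j<i}r_j$ be the work ahead of job $i$. Then
\begin{equation}\label{eq:P}
P_i\le V(h_i),\quad\text{with equality if $i$ is started.}
\end{equation}
For a started job, Lemma~\ref{lem:work}(ii) gives $P_i=W(h_i)-r_i=V(h_i)$. For an unstarted job, every $h_i$-long job $k$ has $x_k>x_i$ and hence $w_k\le w_i$. Lemma~\ref{lem:work}(iii) then gives $P_i+x_i\le W(h_i)\le V(h_i)+h_iw_i=V(h_i)+x_i$.

Next order the jobs present under $\pi$ by increasing size. Represent them by consecutive intervals $I_l$ of lengths $r_l^\pi$, open on the left and closed on the right, starting from $0$. Put $g(q)=1/h_l^*$ for $q\in I_l$. The $h$-short jobs fill $(0,O(h)]$, so
\begin{equation}\label{eq:g}
g(q)\ge1/h\quad\text{for }0<q\le O(h).
\end{equation}

For $i\ge2$ we have $0<P_i\le O(h_i)$ by \eqref{eq:V} and \eqref{eq:P}. Assign $i$ to the job $l$ with $P_i\in I_l$. Then $h_l^*\le h_i\le h_i^*$, so $x_l\le x_i$ and $w_i\le w_l$. Call $i$ \emph{outer} if it is the highest-numbered job assigned to $l$, and \emph{inner} otherwise. The outer jobs have total cost rate at most $H^\pi$.

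If $i$ is inner, both $P_i$ and $P_{i+1}$ lie in $I_l$. Therefore
\[
w_i=\frac{r_i}{h_i}\le\int_{P_i}^{P_{i+1}}g(q)\,dq .
\]
Moreover, $r_i<r_l^\pi\le x_l\le x_i$, so $i$ is started and $V(h_i)=P_i>0$. Thus PSJF is serving an $h_i$-short job, which gives $\hat r_p\le P_i$. The intervals $(P_i,P_{i+1}]$ of the inner jobs are consequently disjoint from $(0,\hat r_p]$. On the latter interval $g\ge1/h_p^*=w_p/x_p$, by \eqref{eq:g} and $\hat r_p\le V(h_p^*)\le O(h_p^*)$. It follows that
\[
\sum_{i\text{ inner}}w_i+w_p\frac{\hat r_p}{x_p}\le\int g(q)\,dq=\sum_l w_l\frac{r_l^\pi}{x_l}\le H^\pi-w_o\Bigl(1-\frac{r_o^\pi}{x_o}\Bigr).
\]
Adding job $1$ and the outer jobs gives \eqref{eq:local2}.

Finally, integrate \eqref{eq:local2} over the busy periods. Each schedule takes the remaining size of each job from $x_j$ to $0$ at unit rate. The last three terms therefore contribute $\sum_jw_jx_j(1-\frac12-\frac12)=0$.
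\end{IEEEproof}

\section{Value Function for the Slowdown Gap}
\label{sec:value}

From now on $c(x)=1/x$. Fix a regular time, and again let $1$ and $o$ be the jobs served by SPTP and by $\pi$. It is convenient to measure indices in units of size. Define
\[
s_j\triangleq\sqrt{x_jr_j},\qquad L(s)\triangleq U(s^2)-O(s^2).
\]
Thus $L(s)$ is the lead of $\pi$ over SPTP in the work done on jobs of size at most $s$. By \eqref{eq:V} and Lemma~\ref{lem:work},
\begin{align}
L(s)&\le s &&\text{for all }s>0,\label{eq:La}\\
L(s)&\le s^2/x_k-r_k &&\text{if $k$ is started and }s\in[s_k,x_k),\label{eq:Lb}\\
L(s)&\le (s^2/x_1-r_1)^+ &&\text{for }s<x_1.\label{eq:Lc}
\end{align}
The last line also uses $U(s^2)=0$ for $s<s_1$. We call the started jobs other than job $1$ \emph{preempted}. Their intervals $[s_k,x_k)$ are disjoint and lie in $[x_1,\infty)$.

\subsection{The Value Function}

Define $\varphi:\mathbb R\to\mathbb R$ by $\varphi(z+1)=\varphi(z)+1$ and
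\[
\varphi(z)=\begin{cases}\dfrac1{4(1-z)},&0\le z\le\frac12,\\[3mm]
\dfrac9{4(2-z)}-1,&\frac12\le z\le1.\end{cases}
\]
Put $\psi=\varphi-\frac14$, so that $\psi(0)=0$ and $\psi(1)=1$. The function $\varphi$ is continuous and increasing. Its right derivative $\varphi'$ has period $1$ and increases continuously on $[0,1)$, with $\varphi'(\frac12)=1$. We need two properties:
\begin{align}
\varphi(z)-\varphi(z-a)&\ge\psi(a) &&(z\in\mathbb R,\ a\ge0),\label{eq:F1}\\
\varphi(z)-(1-z)\varphi'(z)&\ge(\varphi'(z)-1)^+ &&(z\ge0).\label{eq:F2}
\end{align}
The first holds because the integral of $\varphi'$ over an interval of given length is smallest when the interval starts at an integer. The second holds with equality on $[0,1)$, since $\varphi=(1-z)\varphi'$ on the first branch and $\varphi=(2-z)\varphi'-1$ on the second. Replacing $z$ by $z+1$ increases the left side of \eqref{eq:F2} and does not change the right side.

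We also use the correction term
\[
G(s)\triangleq\tfrac17\,\one{0<L(s)\le\tfrac25s}.
\]
Our goal is the inequality
\begin{equation}\label{eq:local}
H^\SP-H^\pi\le\frac{5}{4x_1}+\frac{\psi(1-r_1/x_1)}{x_1}-\frac{\psi(1-r_o^\pi/x_o)}{x_o}+\int_{x_o}^{x_1}\frac{G(s)}{s^2}\,ds ,
\end{equation}
where the integral is signed. All terms scale in the same way under a change of time unit. In the next two subsections we therefore take $x_1=1$ and write $u=r_1$. The first two terms on the right of \eqref{eq:local} then add up to $1+\varphi(1-u)$. We abbreviate
\[
\Psi\triangleq\psi(1-r_o^\pi/x_o)/x_o .
\]

\subsection{Long Jobs}

Let $H_{\ge1}$ denote the cost rate of the jobs of size at least $1$.

\begin{lemma}\label{lem:long}
It holds that
\[
H^\SP_{\ge1}-H^\pi_{\ge1}\le1+\varphi\bigl(1-u-L(1-)\bigr)-\one{x_o\ge1}\,\Psi-\int_1^\infty\frac{G(s)}{s^2}\,ds .
\]
\end{lemma}
\begin{IEEEproof}
Let $\mathcal P$ be the union of the intervals $[s_k,x_k)$ of the preempted jobs, and put $\theta_k=s_k/x_k\in(0,1)$. For $s\ge1$ define
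\[
R(s)=\begin{cases}(1+\theta_k)(s-s_k),&s\in[s_k,x_k),\ k\text{ preempted},\\ s,&s\notin\mathcal P,\end{cases}
\]
and
\[
Z(s)=R(s)-L(s),\qquad J(s)=\frac1s\,\varphi\Bigl(\frac{Z(s)}s\Bigr).
\]
On $[s_k,x_k)$ we have $s^2/x_k-r_k=(s-s_k)(s+s_k)/x_k\le R(s)$. Hence $Z\ge0$ by \eqref{eq:La} and \eqref{eq:Lb}. Set $Z(1-)=1-u-L(1-)$ and $J(1-)=\varphi(Z(1-))$. Since $Z(s)/s$ is bounded, $J(s)\to0$ as $s\to\infty$. We follow $J$ from $1-$ to $\infty$.

\emph{Jumps.} For a preempted job $k$ we have $R(x_k-)=x_k-r_k$. This job thus causes a jump $r_k$ at $x_k$ in both $R$ and $L$, and the two cancel. The same is true of job $1$, by the choice of $Z(1-)$. The remaining jumps of $Z$ are of two kinds, and coinciding jumps can be taken one at a time.
\begin{itemize}
\item A job $j\ne1$ with $x_j\ge1$ that is present under SPTP lowers $Z$ by $s_j$ at $s=s_j\ge1$. It acts through $R$ if it is preempted, and through $L$ if it is unstarted. This changes $J$ by exactly $-1/s_j$.
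\item A job $l$ with $x_l\ge1$ that is present under $\pi$ raises $Z$ by $r_l^\pi$ at $s=x_l$. Put $a=1-r_l^\pi/x_l$. By \eqref{eq:F1}, $\varphi(z+1-a)-\varphi(z)\le1-\psi(a)$ for every $z$. So $J$ increases by at most $(1-\psi(a))/x_l$.
\end{itemize}

\emph{Drift.} Between these finitely many points, put $z=Z(s)/s\ge0$. Then $z$ is constant or strictly monotone in $s$, and apart from finitely many points
\[
s^2J'(s)=(R'(s)-z)\varphi'(z)-\varphi(z).
\]
We claim that
\begin{equation}\label{eq:drift}
s^2J'(s)\le\one{s\in\mathcal P}-G(s).
\end{equation}
If $s\notin\mathcal P$, then \eqref{eq:F2} gives $s^2J'\le-(\varphi'(z)-1)^+\le0$. If also $G(s)>0$, then $z=1-L(s)/s\in[\frac35,1)$, and $\varphi'(z)\ge\frac{225}{196}>\frac87$, as required.

If $s\in[s_k,x_k)$, then \eqref{eq:F2} gives
\[
s^2J'\le\theta_k\varphi'(z)-(\varphi'(z)-1)^+\le\theta_k\min\{1,\varphi'(z)\}\le1 .
\]
When $G(s)>0$ we need the bound $\frac67$, which is immediate if $\theta_k\le\frac67$. Otherwise $L(s)>0$ implies $z<R(s)/s\le1-\theta_k^2<\frac13$, so that $\varphi'(z)\le\frac9{16}$. This proves \eqref{eq:drift}.

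Adding the jumps and the drift, and keeping the nonnegative term $\psi(a)$ only for job $o$, we obtain
\[
-J(1-)\le-\sum_{j}\frac1{s_j}+H^\pi_{\ge1}-\one{x_o\ge1}\,\Psi+\int_{\mathcal P}\frac{ds}{s^2}-\int_1^\infty\frac{G(s)}{s^2}\,ds ,
\]
where the sum is over the jobs of the first kind. Since $\int_{\mathcal P}s^{-2}ds=\sum_k(1/s_k-1/x_k)$, we have $\sum_j1/s_j-\int_{\mathcal P}s^{-2}ds=H^\SP_{\ge1}-1$. The lemma follows.
\end{IEEEproof}

\subsection{Short Jobs}

Jobs of size less than $1$ may be waiting while SPTP finishes job $1$, and $\pi$ can gain a lead on them. The term $G$ pays for this, through the following inequality, which is proved in the Appendix.

\begin{lemma}\label{lem:elem}
If $0<b<1$, $u\ge0$ and $0<e\le\min\{a,\,b^2-u\}$, then
\[
\frac{\psi(e/b)}b\le\varphi(1-u)-\varphi(1-u-a)+\frac17\Bigl(\min\Bigl\{\frac1b,\frac2{5a}\Bigr\}-1\Bigr)^+ .
\]
\end{lemma}

\begin{lemma}\label{lem:local}
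Inequality \eqref{eq:local} holds at every regular time.
\end{lemma}
\begin{IEEEproof}
For $s<1$, let $N(s)$ be the number of jobs of size at most $s$ present under $\pi$, minus the corresponding number under SPTP. Let $B(s)=\sum(x_l-r_l^\pi)$, summed over the jobs of size at most $s$ present under $\pi$. Under SPTP, no job of size less than $1$ is started. Integration by parts therefore gives
\begin{equation}\label{eq:A}
L(s)=A(s)-sN(s),\qquad\text{where }A(s)\triangleq B(s)+\int_0^sN(y)\,dy .
\end{equation}
The function $N$ is a right-continuous step function with integer values. If it became negative, then at the first such point we would have $A(s)\ge0$ and $L(s)\ge s$, contrary to \eqref{eq:Lc}. Hence $N\ge0$, and $A$ is nonnegative and non-decreasing. Put $a=A(1-)$.

The jobs of size less than $1$ contribute $-N(1-)-\int_0^1N(s)s^{-2}ds$ to $H^\SP-H^\pi$. By \eqref{eq:A}, $\varphi(1-u-L(1-))=\varphi(1-u-a)+N(1-)$. Lemma~\ref{lem:long} now yields
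\[
H^\SP-H^\pi\le1+\varphi(1-u-a)-\one{x_o\ge1}\,\Psi-\int_0^1\frac{N(s)}{s^2}\,ds-\int_1^\infty\frac{G(s)}{s^2}\,ds .
\]
For $x_o\ge1$ this implies \eqref{eq:local}. For $x_o<1$ it remains to show that
\begin{equation}\label{eq:need}
\Psi\le\varphi(1-u)-\varphi(1-u-a)+\int_{x_o}^1\frac{N(s)+G(s)}{s^2}\,ds .
\end{equation}

Let $b$ be the first zero of $N$ in $[x_o,1)$, or $b=1$ if there is none. Put $e=b-r_o^\pi$, which is positive because $o$ is in service. Since $N\ge1$ on $[x_o,b)$, we have $e=(x_o-r_o^\pi)+(b-x_o)\le A(b)\le a$, where $A(1)$ is read as $a$. The function $s\mapsto(1-\psi(1-r_o^\pi/s))/s$ is non-increasing for $s\ge r_o^\pi$, being a product of two nonnegative non-increasing functions. Therefore
\[
\Psi\le\frac{\psi(e/b)}b+\frac1{x_o}-\frac1b\le\frac{\psi(e/b)}b+\int_{x_o}^b\frac{N(s)}{s^2}\,ds .
\]
If $b=1$, then \eqref{eq:need} follows from $\psi(e)\le\psi(a)$ and \eqref{eq:F1}.

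If $b<1$, then $0<e\le A(b)=L(b)$, so \eqref{eq:Lc} gives $e\le b^2-u$. At each $s\in[b,1)$, either $N(s)\ge1$ or $L(s)=A(s)\in(0,a]$. In both cases $N(s)+G(s)\ge\frac17$, provided that $s\ge5a/2$. Thus
\[
\int_b^1\frac{N(s)+G(s)}{s^2}\,ds\ge\frac17\Bigl(\min\Bigl\{\frac1b,\frac2{5a}\Bigr\}-1\Bigr)^+ ,
\]
and Lemma~\ref{lem:elem} gives \eqref{eq:need}.
\end{IEEEproof}

\subsection{Integration over Time}

\begin{prop}\label{prop:add}
For every finite input and every schedule $\pi$, it holds that $\gs\le\gp+5/4$.
\end{prop}
\begin{IEEEproof}
We integrate \eqref{eq:local}, in the original time unit, over the busy periods. The left side gives $n(\gs-\gp)$. Job $j$ is in service for time $x_j$, so the first term on the right gives $5n/4$. The second and third terms each give $n\int_0^1\psi(z)\,dz$, with opposite signs.

For the last term, fix $s$ and write $L_t(s)$ for the lead at time $t$. Arrivals affect both schedules equally. Hence $t\mapsto L_t(s)$ is continuous and piecewise linear, and it is zero at both ends of each busy period. At regular times,
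\[
\partial_tL_t(s)=\one{x_o\le s}-\one{x_1\le s}.
\]
The time integral of the last term is therefore
\[
\int_{\min_jx_j}^{\max_jx_j}\frac1{7s^2}\int\one{0<L_t(s)\le\tfrac25s}\;\partial_tL_t(s)\,dt\,ds .
\]
The inner integral is the total change of $\min\{L_t(s)^+,\frac25s\}$, which is zero.
\end{IEEEproof}

\section{Worst-Case Examples}
\label{sec:examples}

SPTP can lose by starting jobs that it soon preempts, and by finishing a job while a slightly shorter one waits. The example for $5/4$ alternates between the two.

\begin{prop}\label{prop:tight}
For each $\varepsilon>0$ there are a finite input and a schedule $\pi$ with $\gs>\gp+5/4-\varepsilon$. There are also a finite input and a schedule $\pi$ with $\gs>(2-\varepsilon)\gp$. Both statements hold for any tie-breaking rule.
\end{prop}
\begin{IEEEproof}
Fix an integer $m\ge2$ and put $d=1/m$. A \emph{round} consists of jobs $i=0,\ldots,2m$ with sizes $y_i=3-id$. It has two phases.

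In the first phase, job $i\le m$ arrives at time $i(2d-d^2)$. For $i<m$, the index of job $i$ at the next arrival is
\[
y_i(y_i-2d+d^2)=y_{i+1}^2+(y_i-1)d^2>y_{i+1}^2 .
\]
SPTP thus preempts each of the jobs $0,\ldots,m-1$, leaving it with an index above $4$. It starts job $m$ at time $t_m=2-d$.

In the second phase, for $m\le i<2m$, put $t_{i+1}=t_i+y_i$ and let job $i+1$ arrive at time $t_i+2d$. Since $0<y_i(y_i-2d)<y_{i+1}^2$, there are no preemptions, and SPTP serves job $i$ during $[t_i,t_{i+1}]$. The round ends at time $t_{2m}+d$. SPTP then holds the jobs $0,\ldots,m-1$ and $2m$, and their smallest index is $1-d$.

The schedule $\pi$ serves job $i+1$ during $[t_i+2d,\,t_{i+1}+d]$, for $m\le i<2m$. This leaves the interval $[0,2+d]$ and $m-1$ gaps of length $d$. Their total length is $3$, and $\pi$ uses them to complete job $0$. At the end of the round $\pi$ holds the jobs $1,\ldots,m$. The round has thus increased $H^\SP-H^\pi$ by
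\[
\frac1{y_0}+\frac1{y_{2m}}-\frac1{y_m}=\frac13+1-\frac12=\frac56 .
\]

Put $\kappa=(1-d)/3$. Run $K$ rounds back to back, multiplying the sizes and durations in round $k=0,\ldots,K-1$ by $\kappa^k$. Then release $M$ jobs of size $x=3\kappa^K$ at intervals of $x$, the first one immediately. Because $(3\kappa)^2<1-d$, the jobs of each round, and the last $M$ jobs, have smaller indices than all jobs left over from earlier rounds. Each round therefore runs as described, and SPTP serves the last $M$ jobs on arrival. Let $\pi$ also serve them on arrival, and clear its leftover jobs afterwards.

During the service of the last $M$ jobs, $C^\SP-C^\pi$ grows by
\[
Mx\cdot\frac56\sum_{k=0}^{K-1}\kappa^{-k}=M\,\frac56\,(1-d)\sum_{k=0}^{K-1}\kappa^k .
\]
All other costs, and the number of other jobs, are bounded independently of $M$. Let $M\to\infty$, then $K\to\infty$, and then $m\to\infty$. The difference $\gs-\gp$ tends to $\frac56\cdot\frac32=\frac54$.

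The second statement is due to \cite{lsv}. It also follows from the second phase alone, run with sizes $Y,Y-d,\ldots,1$ for a large integer $Y$. At its end SPTP holds only the job of size $1$, while $\pi$ holds only the job of size $Y$. Append $M$ jobs of size $1-d$ as above. As $M\to\infty$, we get $\gs\to2-d$ and $\gp\to1+(1-d)/Y$.
\end{IEEEproof}

\section{Stochastic Arrivals and Dispatching}
\label{sec:stoch}

\subsection{General Arrival Processes}

\begin{corollary}
Consider an infinite input whose busy periods each contain finitely many jobs. If the long-run mean slowdowns under SPTP and under a schedule $\pi$ exist, then they satisfy both bounds of Theorem~\ref{thm:main}.
\end{corollary}
\begin{IEEEproof}
On the jobs of the first $k$ busy periods, SPTP is unaffected by later arrivals, and $\pi$ restricts to a feasible schedule. Apply Theorem~\ref{thm:main} to these jobs and let $k\to\infty$.
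\end{IEEEproof}

The condition on the busy periods holds almost surely for any stationary ergodic input with load $\rho<1$, whatever the dependence between sizes and interarrival times. In any family of such queues whose optimal mean slowdown tends to infinity, the ratio of the mean slowdown of SPTP to the optimum tends to $1$.

\subsection{Nearly Poisson Arrivals}

Against policies that do not know the future, the gap also closes as the arrivals approach a stable Poisson input. This complement to Theorem~\ref{thm:main} is an adaptation of the method of \cite{shb,hs}.

Let the arrivals have a stochastic intensity $\lambda_t\in[\lambda_-,\lambda_+]$ with respect to some filtration, where $\lambda_->0$. Let each size be distributed as $X$, independently of the past. Put $\rho_\pm=\lambda_\pm\E{X}$ and assume that $\rho_+<1$. The arrivals do not depend on the policy.

\begin{prop}
Let $n$ be the number of jobs in a fixed number of initial busy periods. For every work conserving policy $\pi$ adapted to the filtration,
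\[
\mathrm{E}\Bigl[\sum_{j\le n}\gamma_j^{\mathrm{SPTP}}\Bigr]\le\mathrm{E}\Bigl[\sum_{j\le n}\gamma_j^\pi\Bigr]+\frac12\Bigl(\frac1{1-\rho_+}-\frac1{1-\rho_-}\Bigr)\E{n}.
\]
\end{prop}
\begin{IEEEproof}
Time integrals are over the given busy periods. For either policy, let $W_t(h)$ be the remaining work of the jobs with index at most $h$. Since $\int_{xr}^\infty r\,h^{-2}dh=1/x$,
\begin{equation}\label{eq:wine}
\sum_{j\le n}\gamma_j=\int_0^\infty h^{-2}\int W_t(h)\,dt\,dh .
\end{equation}
Fix $h$. An $h$-long job $j$ reaches index $h$ at a stopping time $\tau_j$, and then adds $y_j=h/x_j$ to $W(h)$. So $W(h)$ is at least the backlog of a work conserving queue fed by the $h$-short jobs and these additions. The excess of that backlog over $V(h)$ jumps by $y_j$ at $\tau_j$. It decreases only while $V(h)=0$, and then at unit rate until it is zero. Let $I(\tau,t)$ be the time in $(\tau,t)$ during which $V(h)=0$. Then
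\[
W_t(h)\ge V_t(h)+\sum_{j:\tau_j\le t}\bigl(y_j-I(\tau_j,t)\bigr)^+ .
\]
Equality holds for SPTP, which serves $W(h)$ whenever it is positive and has $W(h)=0$ just before each $\tau_j$.

The $j$th term integrates to $\int_0^{y_j}\sigma_j(v)\,dv$, where $\sigma_j(v)$ is the time needed after $\tau_j$ for $I(\tau_j,\cdot)$ to reach $v$. We may ignore the null set of $(h,v)$ for which an arrival falls on an endpoint of this period. Then $\sigma_j(v)$ equals $V_{\tau_j}(h)+v$ plus the $h$-short work arriving in the period, and $V_{\tau_j}(h)=0$ under SPTP. The $h$-short work arrives at a conditional mean rate between $\lambda_-\mu$ and $\lambda_+\mu$, where $\mu=\E{X\one{X^2\le h}}$. By optional stopping, applied first to $\min\{\sigma_j(v),T\}$ with $T$ fixed, the conditional mean of $\sigma_j(v)$ at time $\tau_j$ is finite. It is at least $v/(1-\lambda_-\mu)$ under $\pi$, and at most $v/(1-\lambda_+\mu)$ under SPTP.

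The difference of these two bounds is increasing in $\mu\le\E{X}$. Hence, for almost every $h$,
\[
\mathrm{E}\int W^{\mathrm{SPTP}}_t(h)\,dt\le\mathrm{E}\int W_t^\pi(h)\,dt+\Bigl(\frac1{1-\rho_+}-\frac1{1-\rho_-}\Bigr)\,\mathrm{E}\sum_{j\le n}\frac{h^2}{2x_j^2}\one{h<x_j^2}.
\]
Substitution into \eqref{eq:wine} completes the proof.
\end{IEEEproof}

For $\lambda_-=\lambda_+$ the error term vanishes, and we recover the M/G/1 optimality of \cite{hap,shb}.

\subsection{Dispatching Systems}

Consider $m$ servers with rates $\nu_1,\ldots,\nu_m$ and total rate $\nu$. As in \cite{hap}, let the slowdown $\gamma^*$ of a job be measured against its service time at rate $\nu$. At server $i$ it is $\nu/\nu_i$ times the local slowdown. Applying Theorem~\ref{thm:main} to each server gives the following.

\begin{corollary}
Fix a finite input and an assignment that sends a fraction $p_i$ of the jobs to server $i$. Compared with any local schedules $\pi$ for this assignment, the use of SPTP at every server satisfies
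\[
\bar\gamma^{*,\mathrm{SPTP}}\le\min\Bigl\{\bar\gamma^{*,\pi}+\frac54\sum_{i=1}^m\frac{p_i\,\nu}{\nu_i},\;2\,\bar\gamma^{*,\pi}\Bigr\}.
\]
\end{corollary}

The sum is the mean slowdown that the assignment would have if no job ever waited. Random splitting, size-interval assignment, Round-Robin and least-work-left each produce the same assignment under all work conserving local disciplines, so the corollary applies to each of them. It does not compare different assignments.

\section{Conclusions}
\label{sec:concl}

On a preemptive server with known sizes, the optimality of SPTP under Poisson arrivals survives for arbitrary inputs up to an additive loss of $5/4$ and a factor of $2$ in the mean slowdown. These bounds hold against schedules that know the future, and both constants are exact. The factor $2$ extends to all non-increasing size dependent holding costs. Our worst-case inputs have strongly dependent sizes and arrival times. The best constants for renewal arrivals with independent sizes remain open.

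\appendix[Proof of Lemma~\ref{lem:elem}]

\subsection{Reduction to One Variable}

Put $\eta=e/b^2\in(0,1]$. The left side of the lemma is $\psi(\eta b)/b$. For fixed $\eta$ this is non-decreasing in $b\in(0,1]$, because $\psi$ is convex on $[0,1]$ and $\psi(0)=0$. If $a\ge\eta$, it is at most $\psi(\eta)\le\psi(a)$, and \eqref{eq:F1} proves the lemma.

If $a<\eta$, replace $b$ by $\sqrt{a/\eta}\in[b,1)$ and $e$ by $a$. This preserves $\eta$ and the hypothesis $u\le b^2(1-\eta)$. It does not decrease the left side or increase the right side. We may thus assume that $a=e$.

Write $y=b^2$. Since $0\le u\le y-e$, convexity on $[0,1]$ gives
\[
\varphi(1-u)-\varphi(1-u-e)\ge\varphi(1-y+e)-\varphi(1-y).
\]
As $2/(5e)\ge2/(5y)$, it suffices to prove, for $0\le e\le y$, that
\begin{equation}\label{eq:D}
D(e)\triangleq\frac{\psi(e/b)}b-\varphi(1-y+e)+\varphi(1-y)\le\frac17\Bigl(\min\Bigl\{\frac1b,\frac2{5y}\Bigr\}-1\Bigr)^+ .
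\end{equation}
On $[0,1)$ we have $\varphi'(z)=\max\{2(1-z),\frac23(2-z)\}^{-2}$. Hence $D'(e)>0$ if and only if
\[
\max\bigl\{2(b-e),\tfrac23(2b-e)\bigr\}<\max\bigl\{2(y-e),\tfrac23(1+y-e)\bigr\}.
\]
Because $y<b$ and $2b<1+y$, this is equivalent to $2(b-e)<\frac23(1+y-e)$, that is, to $2e>3b-1-y$. So $D$ has its maximum at an endpoint of $[0,y]$. Since $D(0)=0$, we need to check \eqref{eq:D} only for
\[
D(y)=\frac{\psi(b)}b-\frac54+\varphi(1-y).
\]

\subsection{The Case $y\ge2/5$}

For $b\ge\frac12$ we have $\psi(b)=(5b-1)/(4(2-b))$. Integrating $\varphi'(z)\le1/(4(1-z)^2)$ from $0$ gives $\varphi(1-y)\le1/(4y)$. Therefore
\[
D(y)\le\frac{5b-1}{4b(2-b)}-\frac{5b^2-1}{4b^2}=-\frac{(1-b)(5b^2-2)}{4b^2(2-b)}\le0 .
\]

\subsection{The Case $y<2/5$}

We first show that
\begin{equation}\label{eq:psi}
\frac{\psi(b)}b\le\frac3{10}+\frac{5y}6 .
\end{equation}
For $b\le\frac12$, we have $\psi(b)/b=1/(4(1-b))\le\frac14+\frac b4+\frac y2$, and $\frac b4\le\frac1{20}+\frac y3$ by the inequality of arithmetic and geometric means (AM--GM). For $b\ge\frac12$, we have $b^2-\psi(b)=(1-b)(2b-1)^2/(4(2-b))\ge0$, and $b\le\frac3{10}+\frac{5y}6$ by AM--GM. This proves \eqref{eq:psi}.

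Next, $f(y)\triangleq\frac54-\varphi(1-y)=9y/(4(1+y))$ is concave, so it lies above its chords:
\[
f(y)\ge\frac{9y}5\ \text{ on }[0,\tfrac14],\qquad f(y)\ge\frac{9y}7+\frac9{70}\ \text{ on }[\tfrac14,\tfrac25].
\]
By \eqref{eq:psi}, it suffices to show that
\[
F\triangleq f(y)-\frac{5y}6+\min\Bigl\{\frac1{7b},\frac2{35y}\Bigr\}\ge\frac3{10}+\frac17=\frac{31}{70}.
\]
We apply AM--GM in three ranges:
\begin{align*}
0<y\le\tfrac4{25}:&\quad F\ge\frac{29b^2}{30}+\frac1{14b}+\frac1{14b}\ge3\Bigl(\frac{29}{5880}\Bigr)^{1/3}>0.51,\\
\tfrac4{25}\le y\le\tfrac14:&\quad F\ge\frac{29y}{30}+\frac2{35y}\ge2\Bigl(\frac{29}{525}\Bigr)^{1/2}>0.47,\\
\tfrac14\le y<\tfrac25:&\quad F\ge\frac9{70}+\frac{19y}{42}+\frac2{35y}\ge\frac9{70}+2\Bigl(\frac{19}{735}\Bigr)^{1/2}>0.45 .
\end{align*}
Since $31/70<0.443$, the proof is complete. \hfill$\blacksquare$

\end{document}
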